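# A SHORT PROOF OF THE STRONG UNIFORM CONSISTENCY OF NEAREST NEIGHBOR DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

*Subject classifications.* 60F15, 62G07.

*Key words and phrases.* Nearest neighbor density estimate, uniform consistency, Chernoff bound.

**Summary.** Devroye and Wagner proved that the $k$-nearest neighbor estimate of a uniformly continuous density on $\mathbb{R}^d$ converges uniformly, with probability one, when $k/n\to0$ and $k/\log n\to\infty$. We give a short, self-contained proof under the same hypotheses. For large $n$, the set on which the estimate is inaccurate has expected volume exponentially small in $k$, while a slightly larger error at a single point forces that volume to be at least $1/n$. Markov's inequality and the Borel–Cantelli lemma then give the theorem.

## Introduction.

Let $X_1,X_2,\ldots$ be independent observations from a density $f$ on $\mathbb{R}^d$. For $1\le k\le n$, write $V_k(x)$ for the least volume of a closed ball with center $x$ that holds $k$ or more of $X_1,\ldots,X_n$. The nearest neighbor estimate of $f$ is

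$$f_n(x)=\frac{k}{nV_k(x)},\tag{1}$$

with $f_n(x)=\infty$ if $V_k(x)=0$. It was introduced, with $k-1$ in the numerator, by Loftsgaarden and Quesenberry (1965), who studied its pointwise convergence in probability. Wagner (1973) gave conditions for almost sure convergence at continuity points of $f$. For sequences $k=k(n)$ with

$$k/n\to0\qquad\text{and}\qquad k/\log n\to\infty,\tag{2}$$

Moore and Henrichon (1969) obtained uniform convergence in probability for positive, uniformly continuous densities on the line. This note gives a new proof of the following theorem of Devroye and Wagner (1977).

**Theorem.** *For every uniformly continuous density $f$ on $\mathbb{R}^d$ and every sequence $k=k(n)$ satisfying (2),*

$$\sup_x|f_n(x)-f(x)|\to0\quad\text{with probability one.}$$

The difficulty lies in passing from one $x$ to all $x$ in an unbounded space. Devroye and Wagner adapt the method of Vapnik and Chervonenkis (1971). They use a second sample, an inequality for sampling without replacement, a count of the subsets cut out by balls, and a separate bound on the number of observations in any small ball. Later finite-sample bounds, such as those of Dasgupta and Kpotufe (2014), start from a relative Vapnik–Chervonenkis inequality. This moves the symmetrization and the counting into the quoted result; see Portier (2026) for a recent proof of such inequalities. Zhao and Lai (2020), who obtain rates under stronger hypotheses, place a grid where $f$ is large and argue separately where $f$ is small. There is also a textbook treatment in Biau and Devroye (2015, Chapter 4), which I was unable to consult for this comparison.

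The proof below needs no symmetrization, counting of subsets, grid, or separate argument for the tails. It integrates a bound for a single binomial variable over $x$. That bound contains the probability of a ball about $x$ as a factor, which makes it integrable over all of $\mathbb{R}^d$. For $f$ as in the theorem and $0<\epsilon\le1$, the outcome is

$$P\Big\{\sup_x|f_n(x)-f(x)|>3\epsilon\Big\}\le\frac{2e}{\epsilon}\,n\rho^{k-1}\tag{3}$$

whenever $k$ is large enough and $k/n$ is small enough. These two thresholds and the constant $\rho<1$ depend only on $f$, $d$ and $\epsilon$.

The ingredients are classical, and the contribution here is their combination. Bounding a random supremum by showing that a large value persists on a small ball, and then integrating, is the device of Salem and Zygmund (1954) for trigonometric polynomials. The binomial bound is that of Chernoff (1952); Singh and Póczos (2016) use a similar form for nearest neighbor distances at a fixed point. Comparing $f_n$ with counts in balls of nonrandom size is also standard; see Moore and Yackel (1977).

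## Proof.

Let $\mu$ be the law of $X_1$, let $\lambda$ be Lebesgue measure, and let $S(x,v)$ be the closed ball with center $x$ and *volume* $v$. By uniform continuity there is a $v>0$ such that, for every $x$, we have $f\ge f(x)-1$ on $S(x,v)$. Hence $F=\sup f\le1+1/v$ is finite.

Fix $0<\epsilon\le1$ and take $k/n$ so small that

$$|f(y)-f(x)|\le\epsilon/2\qquad\text{whenever } y\in S\big(x,k/(n\epsilon)\big).\tag{4}$$

Put

$$D=\{x:|f_n(x)-f(x)|>2\epsilon\},\qquad \rho=\sup\Big\{te^{1-t}:\ t\ge0,\ |t-1|\ge\frac{\epsilon}{2(F+\epsilon)}\Big\}.$$

Since $te^{1-t}$ increases strictly to the value $1$ at $t=1$ and then decreases strictly, $0<\rho<1$.

We first show that *$D$ has small expected volume.* If $x\in D$, then one of the two numbers $a=f(x)\pm\epsilon$ is at least $\epsilon$ and lies strictly between $f(x)$ and $f_n(x)$. (If $f_n(x)<f(x)-2\epsilon$, then $f(x)>2\epsilon$.) So fix $x$ and a value $a=f(x)\pm\epsilon$ with $a\ge\epsilon$. Let $N$ be the number of observations in $S=S(x,k/(na))$, and put $t=n\mu(S)/k$. Then $N$ is binomial with parameters $n$ and $kt/n$, and $N\ge k$ if and only if $f_n(x)\ge a$.

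The average of $f$ over $S$ is $at$, and by (4) it is within $\epsilon/2$ of $f(x)$. Thus $t-1$ has the sign of $f(x)-a$, and $|t-1|\ge\epsilon/(2a)$, which gives $te^{1-t}\le\rho$. If $a$ lies strictly between $f(x)$ and $f_n(x)$, it follows that either $t<1$ and $N\ge k$, or $t>1$ and $N<k$. When $t=0$ this event has probability zero. When $t>0$ it implies $t^{k-N}\ge1$, so its probability is at most

$$E\,t^{k-N}=t^k\Big(1+\frac{k(1-t)}{n}\Big)^n\le\big(te^{1-t}\big)^k\le e\,t\,\rho^{k-1}.$$

There are at most two values of $a$, and for each of them $S\subseteq S(x,k/(n\epsilon))$. Therefore

$$P\{x\in D\}\le2e\rho^{k-1}\,\frac nk\,\mu\big(S(x,k/(n\epsilon))\big).$$

By Fubini's theorem, $\int\mu(S(x,v))\,dx=v$ for every $v>0$, and

$$E\lambda(D)=\int P\{x\in D\}\,dx\le\frac{2e}{\epsilon}\,\rho^{k-1}.\tag{5}$$

We next show that, for large $k$, *an error above $3\epsilon$ at one point forces $\lambda(D)\ge1/n$.* By the triangle inequality, the distances from $x$ and from $y$ to their $k$th nearest observations differ by at most $\|x-y\|$. For $y\in S(x,1/n)$ this gives $|V_k(y)^{1/d}-V_k(x)^{1/d}|\le n^{-1/d}$, that is,

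$$|f_n(y)^{-1/d}-f_n(x)^{-1/d}|\le k^{-1/d}.$$

Let $g_n=\min(f_n,F+3\epsilon)$. It is obtained from $f_n^{-1/d}$ by applying the fixed function $u\mapsto\min(u^{-d},F+3\epsilon)$, which is Lipschitz on $[0,\infty)$. So, once $k$ exceeds a constant depending only on $F$, $d$ and $\epsilon$,

$$|g_n(y)-g_n(x)|<\epsilon/2\qquad\text{whenever } y\in S(x,1/n).\tag{6}$$

Suppose that $|f_n(x)-f(x)|>3\epsilon$ for some $x$. Then $|g_n(x)-f(x)|\ge3\epsilon$, because $g_n(x)$ is either $f_n(x)$ or $F+3\epsilon$. Since $1/n\le k/(n\epsilon)$, both (4) and (6) apply to every $y\in S(x,1/n)$, and

$$|f_n(y)-f(y)|\ge|g_n(y)-f(y)|>3\epsilon-\epsilon/2-\epsilon/2=2\epsilon.$$

Hence $S(x,1/n)\subseteq D$, as claimed.

Markov's inequality and (5) now give

$$P\Big\{\sup_x|f_n(x)-f(x)|>3\epsilon\Big\}\le P\{\lambda(D)\ge1/n\}\le\frac{2e}{\epsilon}\,n\rho^{k-1},$$

which is (3). Under (2), this bound holds for all large $n$ and is eventually less than $n^{-2}$. The Borel–Cantelli lemma, applied for $\epsilon=1,\frac12,\frac13,\ldots$, yields the theorem.

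As for measurability, $V_k(x)$ is jointly continuous in $(x,X_1,\ldots,X_n)$. For each $c>0$, the condition $|f_n(x)-f(x)|>c$ therefore defines an open subset of $\mathbb{R}^d\times\mathbb{R}^{nd}$, whose projection on $\mathbb{R}^{nd}$ is also open. This justifies (5) and shows that the set in (3) is an event. ∎
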